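# The exact consistency threshold for maximum likelihood in the network Poisson model with covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The network Poisson model of Xu and Wang (2021) describes a weighted directed network on $n$ nodes by a node parameter $\theta$ of dimension $2n-1$ and a regression coefficient $\gamma$ of fixed dimension. Let $\rho_n$ bound the absolute log-means of the edges, and let $n^2/\kappa_n$ bound the information for $\gamma$ from below. The maximum likelihood estimator (MLE) is known to be uniformly consistent when $\kappa_n^2e^{40\rho_n}=o(n/\log n)$. We find the exact condition. For $\kappa_n\ge1$ and at least two covariates, the MLE is uniformly consistent in all models obeying these bounds if and only if
$$\kappa_n\max\left\{1,\ \min\left(\frac{e^{5\rho_n}}{n^2},\frac{e^{11\rho_n/3}}{n^{4/3}}\right)\right\}=o(n^2).$$
For bounded $\kappa_n$, the threshold for $e^{\rho_n}$ thus moves from $(n/\log n)^{1/40}$ to $n^{10/11}$. We also obtain smaller $\ell_\infty$-errors. Finally, $\widehat\gamma$ is asymptotically normal without bias when $e^{\rho_n}=o(n^{2/5})$ and the information diverges, and the exponent $2/5$ is sharp.

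**Key words:** Asymptotic normality; Consistency; Effective resistance; Incidental parameters; Weighted directed networks.

## 1 Introduction

### 1.1 Background

Email, citation and trade networks record how often one unit interacts with another. These counts can differ by many orders of magnitude, because some nodes are far more active than others and because similar nodes interact more. A useful asymptotic theory should therefore allow very small and very large edge means in one network.

With one parameter per node, uniform consistency of the MLE was proved for the $\beta$-model by Chatterjee et al. (2011) and for directed graphs by Yan et al. (2016). Graham (2017) and Yan et al. (2019) added covariates. Xu and Wang (2021) treated directed Poisson networks. Under $\kappa_n^2e^{40\rho_n}=o(n/\log n)$ they proved
$$\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\kappa_ne^{21\rho_n}\log n}{n}\Big),\qquad \|\widehat\theta-\theta^*\|_\infty=O_p\Big(e^{7\rho_n}\sqrt{\frac{\log n}{n}}\Big).$$
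Similar results hold for undirected networks [Wang et al. (2022)] and bipartite networks [Wu et al. (2026)]. In the Poisson case the latter paper requires $\kappa_ne^{37\rho_n}=o((n/\log n)^{1/2})$, and its bound for $\widehat\theta$ carries the factor $e^{5\rho_n}$.

In econometrics, Fernández-Val and Weidner (2016) showed that the two-way Poisson estimator has no asymptotic bias when the means are of comparable size. A bias appears with three-way effects [Weidner and Zylkin (2021)], and Resende et al. (2025) avoid it with a different estimator. The role of the graph Laplacian in linear fixed-effect regression was studied by Jochmans and Weidner (2019).

Very unequal edge weights have also been studied in the Bradley–Terry model. Chen (2023), Han et al. (2026) and Yang and Ma (2026) bound the entrywise error of the MLE by effective resistances or algebraic connectivity. Those results have no covariates, whereas the thresholds found here come from the interaction between $\widehat\gamma$ and $\widehat\theta$. To our knowledge, no necessary and sufficient condition was available for the joint MLE.

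### 1.2 The Model

Let $a_{ij}$ be the weight of the edge from $i$ to $j$, for $1\le i\ne j\le n$. The weights are independent, with
$$a_{ij}\sim\mathrm{Poisson}(e^{\pi_{ij}}),\qquad \pi_{ij}=\mu+\alpha_i+\beta_j+Z_{ij}^\top\gamma. \tag{1}$$
Here $\mu$ is a density parameter, $\alpha_i$ and $\beta_j$ are sender and receiver effects, and $Z_{ij}\in\mathbb R^p$ is a nonrandom covariate. The degrees are $d_i=\sum_{j\neq i}a_{ij}$ and $b_j=\sum_{i\ne j}a_{ij}$.

We show that the MLE can fail in three ways.

1. The information for $\gamma$ may stay bounded.
2. Under strong homophily, the errors in $\widehat\alpha_i$ and $\widehat\beta_j$ become correlated, which biases $\widehat\gamma$.
3. A bias in $\widehat\gamma$ that tends to zero may accumulate along a chain of heavy edges and produce an error of order one in $\widehat\theta$.

Theorem 1 proves consistency as soon as these effects are excluded, and Theorem 2 shows that each occurs at the stated boundary. Like Xu and Wang (2021), we first fix $\gamma$ and then study the profile likelihood. The main new tools are an interpolation inequality for weighted two-way residuals (Lemma 4) and a matching construction (Section 5.3).

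Section 2 defines the estimator, and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Maximum Likelihood Estimation

We identify the model by $\mu=0$ and $\beta_n=0$, and write $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. Up to a constant, the log-likelihood is $\ell(\theta,\gamma)=\sum_{i\ne j}(a_{ij}\pi_{ij}-e^{\pi_{ij}})$. The MLE $(\widehat\theta,\widehat\gamma)$ is its unrestricted maximizer. It solves
$$d_i=\sum_{j\ne i}e^{\pi_{ij}},\qquad b_j=\sum_{i\ne j}e^{\pi_{ij}},\qquad \sum_{i\ne j}Z_{ij}(a_{ij}-e^{\pi_{ij}})=0. \tag{2}$$
Let $\widehat\theta_\gamma$ maximize $\ell(\cdot,\gamma)$, and let $\ell_c(\gamma)=\ell(\widehat\theta_\gamma,\gamma)$. A star marks true values. We call the MLE *consistent* if it exists with probability tending to one and
$$\|\widehat\theta-\theta^*\|_\infty+\|\widehat\gamma-\gamma^*\|_\infty=o_p(1).$$

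## 3 Theoretical Properties

*Notations.* An *array* is a real function on the pairs $e=(i,j)$, $i\ne j$. Operations on arrays are entrywise. Put $\lambda=e^{\pi^*}$, and let $\mathcal A$ be the space of additive arrays $(\alpha_i+\beta_j)$. For a positive array $w$, let $\langle f,g\rangle_w=\sum_ew_ef_eg_e$, with norm $\|\cdot\|_w$, and let $P_w$ be the orthogonal projection onto $\mathcal A$. We drop the subscript when $w=\lambda$, and write $\widetilde f=f-Pf$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Positive constants $c,C$ depend only on $p$ unless stated otherwise, and $n$ is taken large.

The information for $\gamma$ after profiling out $\theta$ is
$$H=\sum_{i\ne j}\lambda_{ij}\widetilde Z_{ij}\widetilde Z_{ij}^\top ,$$
where the residual is taken in each coordinate of $Z$. This is the Schur complement $H(\theta^*,\gamma^*)$ of Xu and Wang (2021).

**Assumption 1.** The dimension $p$ is fixed, $\max_{i\neq j}\|Z_{ij}\|_\infty\le1$, $\max_{i\neq j}|\pi^*_{ij}|\le\rho_n$, and $H\succeq(n^2/\kappa_n)I_p$.

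The bound $1$ on the covariates is a normalization. After this rescaling, the quantities $\rho_n$ and $\kappa_n$ of Xu and Wang (2021) satisfy Assumption 1. Both $\theta^*$ and $\gamma^*$ may diverge.

### 3.1 Consistency

We begin with the case of known $\gamma$.

**Lemma 1.** *Under Assumption 1, if $e^{\rho_n}=o(n/\log n)$, then with probability $1-O(1/n)$ the estimator $\widehat\theta_{\gamma^*}$ exists and $\|\widehat\theta_{\gamma^*}-\theta^*\|_\infty\le C(e^{\rho_n}\log n/n)^{1/2}$.*

For the joint estimator, define
$$\nu_n=\min\Big(\frac{e^{5\rho_n/2}}{n},\,e^{\rho_n/2}\Big),\qquad \varphi_n=\frac{\kappa_n^{1/2}+\kappa_n^{3/10}e^{3\rho_n/5}}{n},$$
$$\tau_n=\begin{cases}1,& e^{\rho_n}\le n^{2/5},\\ e^{5\rho_n}/n^2,& n^{2/5}\le e^{\rho_n}\le n^{1/2},\\ e^{11\rho_n/3}/n^{4/3},& e^{\rho_n}\ge n^{1/2}.\end{cases}$$
The number $\nu_n$ bounds the bias of $\widehat\gamma$ in units of its standard error. The number $\varphi_n$ bounds the change in $\widehat\theta_\gamma$ when $\gamma$ moves by one standard error. The number $\tau_n$ is the critical amount of information.

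**Theorem 1.** *Suppose that Assumption 1 holds, that $e^{\rho_n}=o(n/\log n)$, and that*
$$\kappa_n\tau_n=o(n^2). \tag{3}$$
*Then the MLE exists and is unique with probability tending to one, and*
$$\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{(1+\nu_n)\kappa_n^{1/2}}{n}\Big)=o_p(1),$$
$$\|\widehat\theta-\theta^*\|_\infty=O_p\Big(\sqrt{\frac{e^{\rho_n}\log n}{n}}+(1+\nu_n)\varphi_n\Big)=o_p(1).$$
*If also $\varphi_ne^{\rho_n/2}\log n\to0$, the probability of existence is $1-O(1/n)$.*

When $\kappa_n\ge1$, condition (3) forces $e^{\rho_n}=o(n^{10/11})$, so it is the only condition in the theorem. It is also necessary.

**Theorem 2.** *Let $p\ge2$, and let $\rho_n\ge0$ and $\kappa_n\ge1$ be any sequences violating (3). Then along a subsequence of $n$ there are models satisfying Assumption 1 in which the MLE is not consistent.*

**Remark 1.** Assumption 1 implies $\kappa_n\ge e^{-\rho_n}$. Hence the condition of Xu and Wang (2021) implies all the conditions of Theorem 1. In their range, our error bounds are $\kappa_n^{1/2}/n$ for $\widehat\gamma$ and $e^{\rho_n/2}(\log n/n)^{1/2}$ for $\widehat\theta$. The conditions compare as follows.

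| Case | Xu and Wang (2021), sufficient | Theorems 1 and 2, exact |
|---|---|---|
| $\kappa_n\asymp1$ | $e^{\rho_n}=o((n/\log n)^{1/40})$ | $e^{\rho_n}=o(n^{10/11})$ |
| $\kappa_n\asymp e^{\rho_n}$ | $e^{\rho_n}=o((n/\log n)^{1/42})$ | $e^{\rho_n}=o(n^{5/7})$ |
| $\rho_n=O(1)$ | $\kappa_n=o((n/\log n)^{1/2})$ | $\kappa_n=o(n^2)$ |

The second row can be checked from the design. If the matrix $H$ computed with unit weights is at least $cn^2I_p$, then one may take $\kappa_n=e^{\rho_n}/c$.

### 3.2 Asymptotic normality of $\widehat\theta$ and $\widehat\gamma$

For fixed $k$, let $S_k$ be the $k\times k$ matrix with entries $\delta_{ij}/\mathbb Ed_i+1/\mathbb Eb_n$. This is a block of the approximate inverse information of Yan et al. (2016).

**Theorem 3.** *Suppose that Assumption 1 holds with $\kappa_n\ge1$ and $\kappa_ne^{3\rho_n}=o(n/(\log n)^2)$. Then for each fixed $k$,*
$$S_k^{-1/2}(\widehat\theta_1-\theta_1^*,\dots,\widehat\theta_k-\theta_k^*)^\top\xrightarrow{d}N(0,I_k).$$

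The corresponding condition in Xu and Wang (2021) is $\kappa_n^2e^{46\rho_n}=o(n/(\log n)^2)$.

**Theorem 4.** *Suppose that Assumption 1 holds with $e^{\rho_n}=o(n^{2/5})$ and $\kappa_n=o(n^2)$. Then*
$$H^{1/2}(\widehat\gamma-\gamma^*)\xrightarrow{d}N(0,I_p).$$
*For every $p\ge2$ and $c_1>0$, this convergence fails in some sequence of models with $e^{\rho_n}=c_1n^{2/5}$ and bounded $\kappa_n$.*

**Remark 2.** Theorem 3 of Xu and Wang (2021) states a bias term $B_*$ built from weighted row and column averages of $Z$. That formula needs correction. Adding a constant vector to every $Z_{ij}$, and absorbing it in $\alpha$, changes $B_*$ but leaves $\widehat\gamma$ unchanged. With $\widetilde Z$ in place of $Z$ the term vanishes. This agrees with Theorem 4, with Fernández-Val and Weidner (2016), and with the negligible bias that Xu and Wang saw in simulations.

## 4 Discussion

We have determined the pairs $(\rho_n,\kappa_n)$ that guarantee consistency of the MLE, and the range of $\rho_n$ that guarantees a centered normal limit for $\widehat\gamma$. The necessity statements concern the worst case under Assumption 1, with $p\ge2$ and $\kappa_n\ge1$. A particular design may behave well beyond the thresholds.

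Theorem 2 is a statement about the MLE. When the information diverges, the failure in our examples is caused by bias, so a corrected or conditional estimator may tolerate larger $\rho_n$. We do not claim that the condition in Theorem 3 is sharp.

## 5 Appendix: Proofs for theorems

Write $M=e^{\rho_n}$, $D=n/M$ and $\psi(x)=e^x-1-x$. We drop the index $n$ from $\kappa_n,\nu_n,\varphi_n,\tau_n$.

### 5.1 Deterministic lemmas

Consider the bipartite graph with *senders* $1,\dots,n$ and *receivers* $1',\dots,n'$, in which the pair $(i,j)$, $i\neq j$, joins $i$ to $j'$. For a function $x$ on the vertices, put $(\nabla x)_{ij}=x_i-x_{j'}$. The range of $\nabla$ is $\mathcal A$. The graph has diameter $3$, so taking $x=(\alpha,-\beta)$ with $\beta_n=0$ gives
$$\|\theta\|_\infty\le3\max_{i\ne j}|\alpha_i+\beta_j|. \tag{4}$$

Call $w$ *admissible* if $\lambda/9\le w\le9\lambda$. Then $1/(9M)\le w\le 9M$. For such $w$, let $w_u=\sum_{v\sim u}w_{uv}$, let $L=\nabla^\top\mathrm{diag}(w)\nabla$ be the Laplacian, and let $G$ be its Moore–Penrose inverse. Since $LG=I-\mathbf 1\mathbf 1^\top/(2n)$,
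$$w_uG_{uv}=\delta_{uv}-\frac1{2n}+\sum_{t\sim u}w_{ut}G_{tv}. \tag{5}$$
Put $K=\nabla G\nabla^\top$, so that $P_wf=K(wf)$. The effective resistance of $e=(i,j)$ is
$$R_e=K_{ee}=G_{ii}+G_{j'j'}-2\Gamma_e,\qquad\text{where }\Gamma_e=G_{ij'}.$$
Because $P_w$ is an orthogonal projection of rank $2n-1$,
$$\sum_fw_fK_{ef}K_{fe'}=K_{ee'},\qquad K_{ef}^2\le R_eR_f,\qquad \sum_ew_eR_e=2n-1. \tag{6}$$
Also $R_e=\sup\{f_e^2:f\in\mathcal A,\ \|f\|_w\le1\}$. Hence the resistances for $w$ and for $\lambda$ differ by a factor of at most $9$.

**Lemma 2.** *Let $\max x-\min x=9s>0$. After replacing $x$ by $-x$ if necessary, there is an open interval $I$ of length $s$ with the following property. For each $t\in I$, the number $N(t)=\#\{u:x_u>t\}$ is positive, and at least $nN(t)/16$ edges $uv$ satisfy $x_u>t\ge x_v$ and $x_u-x_v\ge s$.*

*Proof.* Take a median of $x$ over the senders and one over the receivers. They divide $[\min x,\max x]$ into three intervals. One of them, $[q,q']$, has length at least $3s$. After a change of sign, either both medians are at most $q$, or one is at most $q$ and the other is at least $q'$. Let $I=(q+s,q+2s)$.

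In the first case, each $u$ with $x_u>t$ has at least $n/2-1$ neighbors in $\{x\le q\}$. In the second case, at least $(n/2)(n/2-1)$ edges join $\{x\ge q'\}$ to $\{x\le q\}$, while $N(t)\le2n$. ∎

The sum bounded in part (b) of the next lemma also appears in Chen (2023) and Han et al. (2026). The latter bound it on general graphs with an extra logarithmic factor. The vertex sums in our proof are those that define the resistance curvature of Devriendt and Lambiotte (2022).

**Lemma 3.** *For admissible $w$ the following hold.*

(a) *$\|G\|_\infty\le C/D$. In particular, $\max_eR_e\le C/D$.*

(b) *If $|f|\le R$ entrywise, then $\|P_wf\|_\infty\le C/D$.*

(c) *$|w_uG_{uv}-\delta_{uv}|\le CM/D$ for all vertices $u,v$.*

(d) *$\|R\|_w^2\le CM$ and $\|\Gamma\|_w^2\le CM^5/n^2$. Consequently $\|R-P_wR\|_w\le C\nu$.*

*Proof.* (a) Let $x=Gv\neq0$. Then $x$ has mean zero and $\|Lx\|_\infty\le2\|v\|_\infty$. Sum $Lx$ over $\{x>t\}$, with $t$ as in Lemma 2. This gives
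$$2\|v\|_\infty N(t)\ge \frac{nN(t)}{16}\cdot\frac{s}{9M}.$$
Hence $\|x\|_\infty\le9s\le C\|v\|_\infty/D$.

(b) Fix $e=(i,j)$ and let $x=G(\mathbf 1_i-\mathbf 1_{j'})$, so that $K_{e\,\cdot}=\nabla x$. Put $\zeta_u=G_{uu}$. By (5),
$$\sum_{v\sim u}w_{uv}R_{uv}=2-\frac1n-(L\zeta)_u .$$
Using $|x_u-x_v|\le|x_u|+|x_v|$, we obtain
$$|(P_wf)_e|\le\sum_u|x_u|\sum_{v\sim u}w_{uv}R_{uv}\le2\|x\|_1+\|\zeta\|_\infty\big\|L|x|\big\|_1 .$$
Now $(L|x|)_u\le\mathrm{sgn}(x_u)(Lx)_u\le|(Lx)_u|$, and the entries of $L|x|$ sum to zero. Thus $\|L|x|\|_1\le2\|Lx\|_1=4$. The displayed bound is therefore at most $8\|G\|_\infty$.

(c) This follows from (5), part (a), $w\le9M$ and $1/n\le M/D$.

(d) By (6) and (a), $\|R\|_w^2\le Cn/D=CM$. By (c) and $w_i\ge cD$,
$$\|\Gamma\|_w^2\le\sum_{i=1}^n\frac{CM^2}{D^2w_i}\le \frac{CM^5}{n^2}.$$
The last claim holds because $R+2\Gamma\in\mathcal A$. ∎

With unequal weights, the residual of a bounded array can be large. The next lemma shows that it can be large only if its weighted norm is large. The proof is a level-set iteration in the spirit of De Giorgi.

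**Lemma 4.** *Let $w$ be admissible, let $\|f\|_\infty\le q$, and put $g=f-P_wf$. Then*
$$\|g\|_\infty\le C\Big\{q+q^{3/5}\,(M^3/n^2)^{1/5}\,\|g\|_w^{2/5}\Big\}.$$

*Proof.* By scaling, take $q=1$. Write $P_wf=\nabla x$ and $\max x-\min x=9s$. Since $\|g\|_\infty\le1+9s$, we may assume $s\ge20$. Apply Lemma 2, changing the signs of both $f$ and $x$ if needed, and write $I=(t_0,t_0+s)$.

For an edge $e=uv$, put $f_{uv}=f_e$ if $u$ is a sender and $f_{uv}=-f_e$ otherwise. Summing the normal equations over $\{x>t\}$ gives
$$\sum_{u\sim v:\ x_u>t\ge x_v}w_{uv}(x_u-x_v-f_{uv})=0 .$$
For $t\in I$, the edges supplied by Lemma 2 contribute at least $cnN(t)s/M$. A term can be negative only if $x_u\in(t,t+1)$ and $x_v\in(t-1,t]$, and it is then at least $-9M$. Therefore, with $\sigma=cns/M^2$,
$$\{N(t-1)-N(t)\}\{N(t)-N(t+1)\}\ge\sigma N(t),\qquad t\in I .$$
The second factor is at most $N(t)$, so $N(t-1)\ge\sigma$. The inequality of arithmetic and geometric means also gives
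$$N(t-1)\ge N(t+1)+2\sqrt{\sigma N(t+1)}.$$
If both $t$ and $t+2$ lie in $I$, then $N(t+1)\ge\sigma$, and hence
$$\sqrt{N(t-1)}\ge\sqrt{N(t+1)}+\sqrt\sigma/2 .$$
We can apply this at $t=t_0+2,t_0+4,\dots$ at least $s/4$ times. It follows that $N(t_0+1)\ge\sigma s^2/64$.

Finally, $|g|\ge s-1$ on the edges supplied by Lemma 2 at level $t_0+1$. So
$$\|g\|_w^2\ge c\,\frac nM\,N(t_0+1)\,s^2\ge \frac{cn^2s^5}{M^3},$$
which gives the required bound on $s$. ∎

For $\delta\in\mathbb R^p$, write $|\delta|_H=(\delta^\top H\delta)^{1/2}=\|\widetilde Z^\top\delta\|$. Assumption 1 gives $\|Z^\top\delta\|_\infty\le(p\kappa)^{1/2}|\delta|_H/n$. For admissible $w$, the minimizing property of projections and Lemma 4 then yield
$$\tfrac13|\delta|_H\le\|(I-P_w)Z^\top\delta\|_w\le3|\delta|_H,\qquad \|(I-P_w)Z^\top\delta\|_\infty\le C\varphi\,|\delta|_H. \tag{7}$$
From now on $G,K,R,\Gamma$ refer to $w=\lambda$.

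### 5.2 Proofs of Lemma 1 and Theorem 1

Put $\xi=(a-\lambda)/\lambda$. Let $g$ be a nonrandom array with $\|g\|=1$. Then $\langle g,\xi\rangle$ has mean zero, variance one and cumulant generating function $\sum_e\lambda_e\psi(tg_e)$. Hence
$$\langle g,\xi\rangle\xrightarrow{d}N(0,1)\quad\text{if }\|g\|_\infty\to0. \tag{8}$$
If $\|g\|_\infty\le(4\log n)^{-1/2}$, then
$$\mathbb P\big(|\langle g,\xi\rangle|>4\sqrt{\log n}\big)\le2n^{-4},\qquad \mathbb E\langle g,\xi\rangle^4=3+\sum_e\lambda_eg_e^4\le4. \tag{9}$$
The first bound is Chernoff's inequality with $t=2\sqrt{\log n}$, using $\psi(x)\le x^2$ on $[-1,1]$.

**Proof of Lemma 1.** Let $y=P\xi$. Then $y_e/\sqrt{R_e}=\langle g,\xi\rangle$ with $g=K_{e\,\cdot}/\sqrt{R_e}$. By (6) and Lemma 3(a), $\|g\|=1$ and $\|g\|_\infty\le CD^{-1/2}$. By (9), with probability $1-O(1/n)$,
$$y_e^2\le16R_e\log n\quad\text{for all }e. \tag{10}$$
Moreover $\mathbb E\|y^2\|^2\le4\|R\|^2\le CM$.

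Work on the event (10). For $z\in\mathcal A$ with $\|z\|_\infty\le1$, define
$$w(z)=\lambda e^y\int_0^1e^{tz}\,dt,\qquad \Phi(z)=-P_{w(z)}\{\lambda\psi(y)/w(z)\}.$$
The weights $w(z)$ are admissible. The array in braces is at most $9y^2$, and so at most $C\log n$ times the resistances of $w(z)$. Lemma 3(b) gives $\|\Phi(z)\|_\infty\le C\log n/D\le1$. By Brouwer's theorem, the continuous map $\Phi$ has a fixed point $z$.

At this point the array $w(z)z+\lambda\psi(y)=\lambda e^{y+z}-\lambda-\lambda y$ has zero row and column sums. The same is true of $a-\lambda-\lambda y$. Thus $\lambda e^{y+z}$ has the observed degrees, and
$$\widehat\pi^0:=\pi^*+y+z$$
is the fitted predictor at $\gamma^*$. Since $P_{w(z)}$ contracts $\|\cdot\|_{w(z)}$, we have altogether
$$\|y\|_\infty\le C\sqrt{\frac{\log n}{D}},\qquad \|z\|_\infty\le \frac{C\log n}{D},\qquad \|z\|\le C\|y^2\|=O_p(\sqrt M). \tag{11}$$
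The lemma follows from (4). ∎

Define
$$\eta=(a-e^{\widehat\pi^0})/\lambda=\xi-(y+z)-\psi(y+z).$$
The degree equations say that $P\eta=0$. In the next lemma, the second term has the form of the classical first-order bias in generalized linear models [Cordeiro and McCullagh (1991)].

**Lemma 5.** *Let $M=o(n/\log n)$, and let $g\perp\mathcal A$ be nonrandom with $\|g\|=1$. Then*
$$\langle g,\eta\rangle=\langle g,\xi\rangle-\tfrac12\langle g,R\rangle+o_p(1+\nu),\qquad |\langle g,R\rangle|\le C\nu .$$

*Proof.* The bound on $\langle g,R\rangle$ is Lemma 3(d). Since $y+z\in\mathcal A$, we have $\langle g,\eta\rangle=\langle g,\xi\rangle-\langle g,\psi(y+z)\rangle$. By (11),
$$\|\psi(y+z)-y^2/2\|\le C\big\||y|^3+|yz|+z^2\big\|=O_p\big(M\sqrt{\log n/n}\big).$$
This rate tends to zero when $M\le n^{0.45}$. When $M>n^{0.45}$, its ratio to $\nu$ is
$$\max\big\{(n\log n)^{1/2}M^{-3/2},\ (M\log n/n)^{1/2}\big\}\to0.$$

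It remains to treat $\langle g,y^2\rangle$, which has mean $\langle g,R\rangle$. It is a quadratic form in $a-\lambda$ with coefficients $Q_{ff'}=\sum_e\lambda_eg_eK_{ef}K_{ef'}$. Its variance is
$$2\sum_{f,f'}\lambda_f\lambda_{f'}Q_{ff'}^2+\sum_f\lambda_fQ_{ff}^2 .$$
By (6), the double sum equals
$$\sum_{e,e'}\lambda_e\lambda_{e'}g_eg_{e'}K_{ee'}^2\le\sum_e\lambda_eg_e^2R_e\le C/D.$$
By Cauchy–Schwarz, $Q_{ff}^2\le R_f\sum_e\lambda_eg_e^2K_{ef}^2$, so the single sum is at most $C/D^2$. The variance therefore tends to zero. ∎

Let $\Pi$ be the orthogonal projection onto $\mathcal Z=\{\widetilde Z^\top\delta:\delta\in\mathbb R^p\}$. Applying Lemma 5 to an orthonormal basis of $\mathcal Z$ gives
$$U:=\|\Pi\eta\|=O_p(1+\nu). \tag{12}$$

**Proof of Theorem 1.** We first check that $(1+\nu)\varphi\to0$. We have $\varphi=\phi(n^2/\kappa)$, where
$$\phi(h)=h^{-1/2}+(M^3/n^2)^{1/5}h^{-3/10}.$$
By (3), $\varphi=o(\phi(\tau))$, so it suffices to bound $(1+\nu)\phi(\tau)$.

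- If $M\le\sqrt n$, then $\tau=\max(1,\nu^2)\le M$. Hence $(1+\nu)\phi(\tau)\le2+2(M^3\tau/n^2)^{1/5}\le4$.
- If $M\ge\sqrt n$, then $\nu=\sqrt M$ and $\tau=M^{11/3}n^{-4/3}\ge M$. Hence $\nu\phi(\tau)\le2$.

Work on the event (10). The positive array $e^{\widehat\pi^0}$ has the observed degrees. So for each $\gamma$, the log-likelihood as a function of $f\in\mathcal A$ equals $\sum_e(e^{\widehat\pi_e^0}f_e-e^{f_e+Z_e^\top\gamma})$ up to a constant. This function is strictly concave and tends to $-\infty$ at infinity. Thus $\widehat\theta_\gamma$ exists for all $\gamma$, and it is smooth by the implicit function theorem. Since $H\succ0$, the functions $\ell$ and $\ell_c$ are strictly concave.

Fix $\delta$ with $|\delta|_H=1$. Let $\pi_t$ be the fitted predictor at $\gamma^*+t\delta$, and put $w_t=e^{\pi_t}$. Differentiating the degree equations gives
$$\dot\pi_t=(I-P_{w_t})Z^\top\delta,\qquad \frac{d^2}{dt^2}\ell_c(\gamma^*+t\delta)=-\|\dot\pi_t\|_{w_t}^2 .$$
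The first derivative of $\ell_c(\gamma^*+t\delta)$ at $t=0$ is $\langle Z^\top\delta,\eta\rangle=\langle\widetilde Z^\top\delta,\eta\rangle\le U$.

As long as $\|\pi_t-\pi^*\|_\infty\le2$, the weights $w_t$ are admissible. By (7), $\|\dot\pi_t\|_\infty\le C\varphi$ and the second derivative is at most $-1/9$. Put $t_1=18U+1$. By (12), $C\varphi t_1<1$ with probability tending to one. Since $\|\pi_0-\pi^*\|_\infty\le1$, these bounds then persist on $[0,t_1]$, for all $\delta$ at once. Hence
$$\ell_c(\gamma^*+t_1\delta)-\ell_c(\gamma^*)\le Ut_1-t_1^2/18<0 .$$
By concavity the MLE exists and is unique, and
$$|\widehat\gamma-\gamma^*|_H\le t_1,\qquad \|\widehat\pi-\widehat\pi^0\|_\infty\le C\varphi t_1 .$$
The first inequality gives the rate for $\widehat\gamma$. Together with (11), the two inequalities give
$$\max_{i\ne j}\big|\widehat\alpha_i+\widehat\beta_j-\alpha_i^*-\beta_j^*-y_{ij}\big|=O_p\big(\log n/D+(1+\nu)\varphi\big). \tag{13}$$
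The rate for $\widehat\theta$ follows from (4) and (11).

For the last assertion, (10), (11) and Lemma 3(d) give $\|\psi(y+z)\|\le C\|y^2\|\le C\sqrt M\log n$. By (7) and (9), $\|\Pi\xi\|\le C\sqrt{\log n}$ with probability $1-O(1/n)$. On these events $\varphi t_1\le C\varphi\sqrt M\log n\to0$. ∎

### 5.3 Proof of Theorem 2

We argue by contradiction, using an expansion that holds whenever the MLE is consistent.

**Lemma 6.** *Suppose that Assumption 1 holds, $M=o(n/\log n)$, and the MLE is consistent. Put $\Delta=\widehat\pi-\widehat\pi^0$ and $\widehat\delta=\widehat\gamma-\gamma^*$. Then*
$$\|\Delta\|_\infty=o_p(1),\qquad|\widehat\delta|_H=O_p(1+\nu),\qquad\|\Delta-\widetilde Z^\top\widehat\delta\|=o_p(1+\nu).$$
*Moreover, for nonrandom $g\in\mathcal Z$ with $\|g\|=1$,*
$$\langle g,\widetilde Z^\top\widehat\delta\rangle=\langle g,\xi\rangle-\tfrac12\langle g,R\rangle+o_p(1+\nu). \tag{14}$$

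*Proof.* Both $\widehat\pi$ and $\widehat\pi^0$ are within $o_p(1)$ of $\pi^*$ in the supremum norm. So $e^{\widehat\pi}-e^{\widehat\pi^0}=\lambda(1+\epsilon)\Delta$ for an array $\epsilon$ with $\|\epsilon\|_\infty=o_p(1)$. Equations (2) say that $(P+\Pi)(\eta-\Delta-\epsilon\Delta)=0$. Since $\Delta\in\mathcal A\oplus\mathcal Z$ and $P\eta=0$,
$$\|\Delta-\Pi\eta\|\le\|\epsilon\|_\infty\|\Delta\|.$$
By (12), it follows that $\|\Delta-\Pi\eta\|=o_p(1+\nu)$. Now use $\Pi\Delta=\widetilde Z^\top\widehat\delta$ and Lemma 5. ∎

**The construction.** Let $n^{1/3}\le M\le n^{10/11}$, and fix a constant $\Lambda\ge1$. Let $s$ be the least odd integer with $s\ge\sqrt M$, and put
$$m=\min(M,D),\quad r=\lceil D/m\rceil,\quad k_1=\lceil nM^{-5/8}\rceil,\quad k=\lceil\Lambda(M/D)^{1/3}\rceil .$$
Then $D\le rm\le2D$ and $\nu=\sqrt M\,m/D$.

Split the nodes into sets $\mathcal N_0,\mathcal N_1,\mathcal N_2$, where $|\mathcal N_1|=|\mathcal N_2|=n_1$ is a multiple of $r+1$. A *ladder* is a sequence of vertex sets, called layers. Even layers consist of senders and odd layers of receivers. Its edges are all pairs between consecutive layers. We use four structures.

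1. **Groups.** Divide $\mathcal N_2$ into groups of size $r+1$. Edges within a group have mean $m$ and are called *medium*.
2. **A wide ladder** $B_0,\dots,B_s$. The layer $B_0$ consists of the senders of $\mathcal N_1$, and $B_s$ of its receivers. Each other layer has $k_1$ vertices from $\mathcal N_0$. The edges have mean $M$.
3. **A narrow ladder** $B_0',\dots,B'_{4k^2}$. Each layer has $k$ vertices from $\mathcal N_0$. The edges have mean $M$.
4. **Blocks.** There are $p-1$ blocks, each with $2\lceil n^{0.9}\rceil$ senders and as many receivers from $\mathcal N_0$. The edges of a block are colored as a chessboard. In the first block the two colors have means $M$ and $M/2$. In the other blocks all means are $M$.

Each node of $\mathcal N_0$ is used at most once, so no self-loop is required. Since $sk_1$, $k^3$ and $r$ are $o(n)$, we can take $|\mathcal N_0|=o(n)$ and $n_1\sim n/2$.

Ladder and block edges are called *heavy*. All remaining edges have mean $1/M$ and are called *light*. The light and medium edges have total mean at most $2nD$.

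These means have the form (1), with
$$\theta^*=0,\qquad\gamma^*=(\log M,0,\dots,0)^\top,\qquad Z^{(1)}=\log\lambda/\log M,$$
where $Z^{(l)}$ denotes the $l$th covariate. For $l\ge3$, let $Z^{(l)}$ equal $\pm1$ according to color on block $l-1$, and zero elsewhere. The covariate $Z^{(2)}$ will be chosen later and is supported on the ladders.

**Lemma 7.** *Suppose that $\widetilde Z^{(2)}\neq0$, and put $g^{(l)}=\widetilde Z^{(l)}/\|\widetilde Z^{(l)}\|$. The Gram matrix of $g^{(1)},\dots,g^{(p)}$ tends to $I_p$. For $l\ne2$, we have $\|\widetilde Z^{(l)}\|/n\to\infty$ and $\|g^{(l)}1_{\rm light}\|\to0$.*

*Proof.* On the first block, let $\chi$ be $\log\lambda$ minus its $\lambda$-weighted mean there. Let $\chi=0$ elsewhere. The arrays $\chi,Z^{(3)},\dots,Z^{(p)}$ have disjoint supports and are orthogonal to $\mathcal A$ and to $Z^{(2)}$. Hence they are orthogonal to $\widetilde Z^{(2)}$. Their squared norms are of order $n^{1.8}M\ge n^{2.1}$.

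The array $\log\lambda-\chi$ is a sender effect plus an array that vanishes on heavy edges and is bounded by $2\log M$. Therefore
$$\|(\log M)\widetilde Z^{(1)}-\chi\|^2\le8nD(\log M)^2=o(\|\chi\|^2).$$
All the claims follow. ∎

The wide ladder and the groups produce a bias of the largest possible order.

**Lemma 8.** *There is an array $Y$ supported on the wide ladder such that $\|Y\|_\infty\le1$, $cn\le\|\widetilde Y\|\le2n$, and $\langle\widetilde Y,R\rangle\ge cn\nu$.*

*Proof.* Put $\omega=-sD/(8rm+6D)$, so that $s/22\le-\omega\le s/14$. Let $x=s/2-t$ on $B_t$. Let $x=\omega$ on the senders of $\mathcal N_2$, $x=-\omega$ on its receivers, and $x=0$ elsewhere. Define $Y=-\nabla x$ on the edges of the wide ladder and $Y=0$ elsewhere.

The array $Y_0=Y+\nabla x$ vanishes on heavy edges, equals $2\omega$ on medium edges, and is bounded by $s$. Since $s\sqrt{nD}\sim n$, we have $cn\le\|Y_0\|\le2n$. Also $\widetilde Y=Y_0-PY_0$.

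*Step 1: $\|PY_0\|=o(n)$.* Let $f=\nabla^\top(\lambda Y_0)$. Uniformly over the senders of $\mathcal N_2$,
$$f_u=2\omega rm+D(3\omega/2+s/4)+o(Ds)=o(Ds).$$
The same bound holds at the receivers of $\mathcal N_2$. With $f_0=D(3s/4+\omega/2)$, we have $f_u=f_0+o(Ds)$ on $B_0$ and $f_u=-f_0+o(Ds)$ on $B_s$. At the remaining $o(n)$ vertices, $|f_u|\le Ds$. Hence
$$f=f_0(\mathbf 1_{B_0}-\mathbf 1_{B_s})+f',\qquad \mathbf 1^\top f'=0,\qquad\|f'\|_2=o(\sqrt nDs).$$

Now $\|PY_0\|=\sup\{f^\top v:\|\nabla v\|\le1\}$. For such $v$, Lemma 3(a) gives
$$|f'^\top v|\le(f'^\top Gf')^{1/2}=o(s\sqrt{nD})=o(n).$$
Let $\bar v_t$ be the average of $v$ over $B_t$. Jensen's inequality gives $Mk_1^2\sum_t(\bar v_t-\bar v_{t-1})^2\le1$. So
$$n_1f_0|\bar v_0-\bar v_s|\le nDs\,\frac{\sqrt{s/M}}{k_1}\le CnM^{-1/8}=o(n).$$
This proves Step 1, and with it the bounds on $\|\widetilde Y\|$.

*Step 2: $\Gamma_e\ge cm/D^2$ on medium edges.* Fix $v$, and let $u$ minimize $G_{uv}$. By (5), $\sum_{t\sim u}\lambda_{ut}(G_{tv}-G_{uv})\le1/(2n)$, and every term is nonnegative. Hence $\sum_{t\sim u}(G_{tv}-G_{uv})\le1/(2D)$. By Lemma 3(a), $G_{uv}\ge-C/(nD)$.

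The numbers $\bar G_{uv}=G_{uv}+C/(nD)$ are thus nonnegative, and they also satisfy (5). The vertices of $\mathcal N_2$ have weighted degree at most $3D$. For a medium edge $(i,j)$, (5) gives first $\bar G_{j'j'}\ge1/(6D)$ and then
$$3D\,\bar G_{ij'}\ge \frac m{6D}-\frac1{2n}.$$
Since $m/D\ge n^{-1/3}$, the claim follows.

*Step 3: there is $T\in R+\mathcal A$ with $\|T\|\le C\nu$, with $T=-2\Gamma$ on medium edges, and with $\|T1_{\rm light}\|=o(\nu)$.* By Lemma 3(a),
$$\|\Gamma1_{\rm light}\|^2\le\frac{Cn}{MD^2}=\frac CD=o(\nu^2).$$
If $M\le\sqrt n$, take $T=-2\Gamma$ and use Lemma 3(d).

If $M>\sqrt n$, then $\nu^2=M=n/D$, and we take
$$T_{ij}=R_{ij}-G_{ii}1\{i\in\mathcal N_2\}-G_{j'j'}1\{j\in\mathcal N_2\}.$$
The subtracted array is $O(1/D)$ and vanishes on heavy edges. Hence $\|T\|\le C\nu$ by Lemma 3(d). On $B_0\cup B_s$ the weighted degree is at least $Mk_1$, so Lemma 3(c) gives $G_{uu}\le C/(Dk_1)=o(1/D)$ there. Summing over the vertices outside $\mathcal N_2$, and using $|\mathcal N_0|=o(n)$, we get
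$$\|(T+2\Gamma)1_{\rm light}\|^2\le2D\sum_u G_{uu}^2=o(n/D).$$

The three steps give
$$\langle\widetilde Y,R\rangle=\langle\widetilde Y,T\rangle=\langle Y_0,T\rangle+o(n\nu)=-4\omega m\sum_{e\ \rm medium}\Gamma_e+o(n\nu).$$
There are $n_1r$ medium edges, so the main term is at least $c\,s\,n\,m/D\ge cn\nu$. ∎

The narrow ladder attains the order in Lemma 4. Let $F$ be the set of light edges with an endpoint on it.

**Lemma 9.** *Let $M\ge\sqrt n$. Then $\sum_{e\in F}\lambda_e\le40\Lambda^3M$. There is an array $W$ supported on the narrow ladder such that $\|W\|_\infty\le1$ and*
$$\Lambda\tau/2000\le\|\widetilde W1_F\|^2\le\|\widetilde W\|^2\le64\Lambda^4\tau .$$

*Proof.* Here $\tau=M(M/D)^{4/3}$ and $k\le2\Lambda(M/D)^{1/3}$. The first claim follows from $\sum_F\lambda_e\le5k^3D$.

Let $x=t$ on $B_t'$ and $x=0$ elsewhere. Let $W=\nabla x$ on the edges of the narrow ladder and $W=0$ elsewhere. Then $\|\widetilde W\|^2\le\|W\|^2=4Mk^4$, which gives the upper bound.

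Write $\widetilde W=W-\nabla v$. Let $\bar v_t$ be the average of $v$ over $B_t'$, and $\bar v_*$ its average over the receivers of $\mathcal N_1$. By Jensen's inequality,
$$\|\widetilde W\|^2\ge Mk^2\sum_{t=1}^{4k^2}(\bar v_t-\bar v_{t-1}-1)^2+\frac{kn_1}{M}\sum_{t\ \rm even}(\bar v_t-\bar v_*)^2 .$$
Suppose that the first term is at most $Mk^4/2$. By Cauchy–Schwarz, $\bar v_{t+2k^2}-\bar v_t\ge k^2$ for $t=0,2,\dots,2k^2-2$. The second term is then at least
$$\frac{n_1k^7}{2M}\ge\frac{Dk^7}{5}\ge\frac{Mk^4}{5}.$$
So in either case $\|\widetilde W\|^2\ge Mk^4/5$.

The array $W-\nabla x$ is supported on $F$ and bounded by $4k^2$. Hence
$$\frac{Mk^4}5\le\|\widetilde W\|^2=\langle\widetilde W,W-\nabla x\rangle\le\|\widetilde W1_F\|\cdot4k^2\sqrt{5k^3D}.$$
This gives $\|\widetilde W1_F\|^2\ge M^2k/(2000D)\ge\Lambda\tau/2000$. ∎

**Proof of Theorem 2.** Put $h=n^2/\kappa\le n^2$. Since (3) fails, there is $c_0\ge1$ with $h\le c_0\tau$ along a subsequence. Lowering $M$ only shrinks the class of models, and $\tau=n^2$ at $M=n^{10/11}$. So we may assume $M\le n^{10/11}$. Along a further subsequence, one of three cases holds.

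*Case 1: $\tau$ is bounded.* Then $h\le h_0$ for a constant $h_0$. Take $\theta^*=0$ and $\gamma^*=0$. Choose $p$ chessboard blocks of side $q=2\lfloor n/(4p)\rfloor$, using each node at most once. Let $Z^{(l)}=\pm\sqrt{h_0}/q$ according to color on block $l$, and zero elsewhere. Then $H=h_0I_p$, so Assumption 1 holds. It also holds with $M=1$. If the MLE were consistent, (14) with $M=1$ and (8) would give $\sqrt{h_0}\,\widehat\gamma_1\xrightarrow{d}N(0,1)$. This contradicts consistency.

In the other two cases $\tau\to\infty$, so $M\ge n^{2/5}$ and $\nu\to\infty$. We use the construction above, with a covariate satisfying $\|Z^{(2)}\|_\infty\le1$ and $\|\widetilde Z^{(2)}\|^2\ge2c_0\tau$. By Lemma 7, $H\succeq hI_p$, so Assumption 1 holds. Suppose that the MLE is consistent. Lemmas 6 and 7 give
$$\widehat\gamma_2\,\|\widetilde Z^{(2)}\|=-\tfrac12\langle g^{(2)},R\rangle+o_p(\nu),\qquad \|\Delta1_F\|=|\widehat\gamma_2|\,\|\widetilde Z^{(2)}1_F\|+o_p(\nu). \tag{15}$$

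*Case 2: $\tau\to\infty$ and $M\le\sqrt n$.* Here $\tau=\nu^2\le\sqrt n$. Take $Z^{(2)}=\sqrt{2c_0\tau}\,Y/\|\widetilde Y\|$, which is bounded by $1$ for large $n$. By Lemma 8 and (15),
$$\widehat\gamma_2\le-c/\sqrt{c_0}+o_p(1).$$
Since $\gamma_2^*=0$, this contradicts consistency.

*Case 3: $M>\sqrt n$.* Here $\nu=\sqrt M$. Choose $\Lambda$ with $\sqrt{\Lambda/2000}\ge2+\sqrt{2c_0}$. Take
$$Z^{(2)}=\frac{\sqrt\tau}{n}\,Y\pm W,$$
with the sign for which $\pm\langle\widetilde W,R\rangle\ge0$. The two supports are disjoint and $\tau\le n^2$, so $\|Z^{(2)}\|_\infty\le1$. By Lemmas 8 and 9,
$$\sqrt{2c_0\tau}\le\|\widetilde Z^{(2)}1_F\|\le\|\widetilde Z^{(2)}\|\le(2+8\Lambda^2)\sqrt\tau,\qquad\langle\widetilde Z^{(2)},R\rangle\ge c\sqrt\tau\,\nu .$$
By (15), $\|\Delta1_F\|\ge c'\nu-o_p(\nu)$ for some $c'>0$ depending on $\Lambda$. On the other hand, Lemmas 6 and 9 give
$$\|\Delta1_F\|\le\|\Delta\|_\infty\sqrt{40\Lambda^3M}=o_p(\nu).$$
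This contradiction completes the proof. ∎

### 5.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The conditions of Theorem 1 hold, and $\nu\to0$. Let $X=G\nabla^\top(a-\lambda)$, so that $y=\nabla X$ and $\mathrm{Cov}(X)=G$. By (13) and (4),
$$\widehat\alpha_i-\alpha_i^*=X_i-X_{n'}+O_p(\log n/D+\varphi).$$
The remainder is $o_p((nM)^{-1/2})$, because
$$\sqrt{nM}\Big(\frac{\log n}D+\varphi\Big)\le\frac{M^{3/2}\log n+2\kappa^{1/2}M^{11/10}}{\sqrt n}\to0 .$$
Since $S_k\succeq(nM)^{-1}I_k$, it is negligible.

Write $\lambda_u$ for the expected degree of the vertex $u$. Lemma 3(c) and the symmetry of $G$ give
$$|\sqrt{\lambda_u\lambda_v}\,G_{uv}-\delta_{uv}|\le CM^2/n\to0.$$
So the covariance matrix of $S_k^{-1/2}(X_i-X_{n'})_{i\le k}$ tends to $I_k$. Any linear combination $v^\top X$ with unit variance equals $\langle g,\xi\rangle$, where $g=\nabla Gv$ and $|g_e|\le\sqrt{R_e}\le CD^{-1/2}$. The result follows from (8) and the Cramér–Wold device. ∎

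**Proof of Theorem 4.** Here $\tau=1$ for large $n$ and $\nu\to0$. By Theorem 1, Lemma 6 applies. For a unit vector $v\in\mathbb R^p$, take $g=\widetilde Z^\top H^{-1/2}v$ in (14). This gives
$$v^\top H^{1/2}(\widehat\gamma-\gamma^*)=\langle g,\xi\rangle+o_p(1).$$
By (7), $\|g\|_\infty\le C\varphi\to0$. The first assertion follows from (8).

For the second assertion, use the construction of Section 5.3 with $M=c_1n^{2/5}$ and $Z^{(2)}=Y$. By Lemmas 7 and 8, $\kappa$ can be taken bounded. Also $\nu=c_1^{5/2}$ and $\tau$ is bounded, so the MLE is consistent by Theorem 1. Let $v_n$ be the unit vector with $\widetilde Z^\top H^{-1/2}v_n=g^{(2)}$. By (7), (8) and (14),
$$v_n^\top H^{1/2}(\widehat\gamma-\gamma^*)+\tfrac12\langle g^{(2)},R\rangle\xrightarrow{d}N(0,1).$$
Lemma 8 gives $\langle g^{(2)},R\rangle\ge c\,c_1^{5/2}>0$. Hence $H^{1/2}(\widehat\gamma-\gamma^*)$ does not converge to $N(0,I_p)$. ∎
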